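\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\journal{arXiv}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Bin}{Bin}
\begin{document}

\begin{frontmatter}

\title{The coverage ceiling of two-sample empirical likelihood for estimating equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-sample empirical log-likelihood ratio for the difference of two $p$-dimensional parameters is finite only on a random subset of the parameter space. We ask how likely this subset can be to contain the true difference. The answer is a ceiling on coverage that no calibration can exceed. For a class of estimating equations that includes means, ratios and location M-estimators, we show that the ceiling lies between the one-sample ceilings in dimensions $p+1$ and $p$ for the pooled sample size. This holds in every dimension and for all sample sizes, however unequal, and no fixed shift of the dimension or sample size improves either bound. The main tool is an extension of the Wagner--Welzl inequality to any number of samples from arbitrary distributions. For $p=1$ we find the ceiling exactly. In two applications, we show that the ceiling holds for the comparison of Gini indices but, unlike its one-sample counterpart, fails for linear regression.
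\end{abstract}

\end{frontmatter}

\section{Introduction}

Two-sample empirical likelihood compares the parameters of two populations by reweighting two independent samples. See Owen (2001) for the method, Jing (1995) and Liu et al.\ (2008) for the difference of two means, and Tsao and Wu (2014) for parameters defined by estimating equations. Reweighting can produce only some values of the difference. If the true value is not among them, every confidence region misses it, whatever the critical value. Tsao and Wu (2014) refer to this as the mismatch problem, and it is their reason for introducing a two-sample extended empirical likelihood. They do not quantify how often the true value must be missed.

For one sample this is known. For integers $d$ and $N\geq 1$, let
\begin{equation}
b(d,N)=P\{\Bin(N-1,1/2)\geq d\}. \label{b}
\end{equation}
Wendel (1962) showed that $N$ independent points with a common symmetric density on $\mathbb{R}^d$ contain the origin in the interior of their convex hull with probability $b(d,N)$. Wagner and Welzl (2001) proved that no density gives a larger probability. Hence $b(d,N)$ is the least upper bound on the coverage of one-sample empirical likelihood with $d$ estimating equations. This bound is due to Tsao (2004), who proved it for $d\leq 2$ and conjectured it in general. See Zhang and Shao (2016) for time series.

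For two means, the corresponding event is that the convex hulls of two samples intersect. Cover (1965) found its probability when the observations are assigned to the samples by fair coin tosses. Cand\`es and Sur (2020) and Kuchelmeister (2024) treated Gaussian covariates with random labels, and De Loera and Hogan (2020) gave bounds for samples of equal size from one balanced distribution. Here the two distributions are arbitrary and the sizes $m$ and $n$ are fixed. The Wagner--Welzl inequality can be applied to a mixture of the two distributions, but the sample sizes then become random. Conditioning on them costs a factor of order $(mn/N)^{1/2}$, where $N=m+n$, and gives nothing once $N\geq 2p+2$. Enlarging the mixture sample instead shows that $N$ must be at least about $2p$, with an error larger than the width of the transition.

In this paper, we determine the two-sample ceiling $B_p(m,n)$ to within one dimension:
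\[
b(p+1,m+n)\leq B_p(m,n)\leq b(p,m+n)\qquad\mbox{for all } p,m,n\geq 1.
\]
The upper bound comes from our main technical result. For any number of independent samples in $\mathbb{R}^d$ of total size $N$, the origin is interior to the Minkowski sum of their convex hulls with probability at most $b(d,N)$. The case of one sample is the Wagner--Welzl inequality.

In Section 2, we define the ceiling for the two-sample original empirical likelihood (OEL). In Section 3, we give the multi-sample inequality, the bounds above and two families of exact values. In Section 4, we return to the two applications of Tsao and Wu (2014), Gini indices and linear regression, and show that they behave differently. All proofs are in the Appendix.

\section{Two-sample original empirical likelihood (OEL) and its coverage ceiling}

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples from the distributions of $X$ and $Y$, and let $N=m+n$. An estimating function $g$ with values in $\mathbb{R}^q$ defines parameters $\theta_{x0},\theta_{y0}\in\mathbb{R}^p$ through $E\{g(X,\theta_{x0})\}=E\{g(Y,\theta_{y0})\}=0$. Write $\pi_0=\theta_{y0}-\theta_{x0}$. The OEL is
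\[
l(\pi)=-2\sup\left\{\sum_{i=1}^m\log(mu_i)+\sum_{j=1}^n\log(nv_j)\right\},
\]
where the supremum is over $\theta\in\mathbb{R}^p$ and probability vectors $(u_i)$, $(v_j)$ with
\begin{equation}
\sum_{i=1}^m u_i\,g(X_i,\theta)=0,\qquad \sum_{j=1}^n v_j\,g(Y_j,\theta+\pi)=0. \label{constraints}
\end{equation}
Its domain $\Pi_n=\{\pi:l(\pi)<\infty\}$ consists of those $\pi$ for which (\ref{constraints}) has a solution with all weights positive.

Every region $\{\pi:l(\pi)\leq c\}$ with finite $c$ lies in $\Pi_n$, even if $c$ depends on the data. This includes Bartlett corrected and bootstrap calibrated regions with a finite critical value. The coverage is therefore at most $P(\pi_0\in\Pi_n)$, and it tends to this value as $c\to\infty$. We study this probability under two conditions. \vspace{0.1in}

{\em Condition 1.} $g(x,\theta)=w(x,\theta)\{R(x)-\Gamma\theta\}$, where $w$ is a positive scalar function, $R$ takes values in $\mathbb{R}^q$, and $\Gamma$ is a $q\times p$ matrix of rank $p$.

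{\em Condition 2.} $R(X)$ and $R(Y)$ have densities on $\mathbb{R}^q$. \vspace{0.1in}

Condition 1 holds for means, for ratios of means with a common positive denominator, and for the multivariate Huber location parameter. When $p=q=1$, it holds whenever $g(x,\cdot)$ is positive to the left of a root $R(x)$ and negative to its right. Theorem 4 will show that the condition cannot simply be dropped.

We define the {\em coverage ceiling} for the just-determined case as
\[
B_p(m,n)=\sup P(\pi_0\in\Pi_n),
\]
where the supremum is over all estimating functions with $q=p$ and all pairs of populations that satisfy Conditions 1 and 2. It is the least upper bound on the coverage of OEL confidence regions in this class.

\section{Bounds on the coverage ceiling}

\subsection{A multi-sample Wagner--Welzl inequality}

The key step is a counting inequality for coloured point sets. The {\em type} of a finite set whose elements have colours in $\{1,\dots,k\}$ is the vector of the sizes of its colour classes. A positive integer $j$ has colour $c$ if $j\equiv c \pmod k$, and we write $[t]=\{1,\dots,t\}$. Let $A$ be a set, disjoint from the integers, with colour classes $A_1,\dots,A_k$ of size $M$. Attach a vector $z_x\in\mathbb{R}^r$ to each $x\in A$. We call $\sigma\subset A$ {\em surrounding} if $0\in\inte\conv\{z_x:x\in\sigma\}$.

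\vspace{0.1in}

\noindent {\bf Lemma 1.} \emph{Suppose that $d=r-k+1\geq1$, $M\geq d+3$ and $N=n_1+\dots+n_k\geq d+1$. The number of surrounding subsets of $A$ of type $(n_1,\dots,n_k)$ is at most the number of subsets $\{s_1>\dots>s_N\}$ of $[kM]$ of the same type with
\[
s_d+s_{d+1}>k(M-d).
\]}

Choosing the vectors at random and letting $M\to\infty$ gives the following theorem.

\vspace{0.1in}

\noindent {\bf Theorem 1.} \emph{Let $C_1,\dots,C_k$ be the convex hulls of $k$ independent random samples, of sizes $n_1,\dots,n_k\geq1$, from arbitrary distributions on $\mathbb{R}^r$. Let $N=n_1+\dots+n_k$. Then
\begin{align}
P\{0\in\inte\conv(C_1\cup\dots\cup C_k)\}&\leq b(r-k+1,N), \label{union}\\
P\{0\in\inte(C_1+\dots+C_k)\}&\leq b(r,N). \label{sum}
\end{align}}

For $k=1$, both statements are the inequality of Wagner and Welzl (2001), which our proof does not use. Note that the bound in (\ref{sum}) depends neither on the number of samples nor on how $N$ is divided among them.

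The proof of Lemma 1 draws on several existing ideas. Counting by dimensions in an exterior algebra follows the proof of the upper bound theorem by Alon and Kalai (1985). The leading-term argument comes from algebraic shifting (Kalai, 2002), of which Babson and Novik (2006) gave a coloured version. The use of a quadratic form with no nontrivial zero in characteristic two is due to Papadakis and Petrotou (2020). Adiprasito and Hakavuori (2026) identified such a form with the van Kampen obstruction, by turning a stress into a cycle on pairs of disjoint faces. Lemma 2 in the Appendix is a coloured, exterior-algebra analogue of their result, and we prove it directly.

\subsection{The ceiling in all dimensions}

Applying (\ref{sum}) with $k=2$ bounds the coverage of the OEL. A construction for two means nearly attains the bound.

\vspace{0.1in}

\noindent {\bf Theorem 2.} \emph{Under Conditions 1 and 2,
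\begin{equation}
P(\pi_0\in\Pi_n)\leq b(2q-p,N). \label{over}
\end{equation}
Moreover, for all $p,m,n\geq1$,
\begin{equation}
b(p+1,N)\leq B_p(m,n)\leq b(p,N). \label{main}
\end{equation}
The lower bound remains true if the supremum is restricted to the difference of the means of two bounded symmetric populations.}

\vspace{0.1in}

The two bounds in (\ref{main}) differ by the single term $\binom{N-1}{p}2^{1-N}$. By the Berry--Esseen theorem,
\[
B_p(m,n)=\Phi\left(\frac{N-2p}{\sqrt N}\right)+O(N^{-1/2})
\]
uniformly in $p$, $m$ and $n$, where $\Phi$ is the standard normal distribution function. Also, $B_p(m,n)\leq 1/2$ whenever $m+n\leq 2p$. Thus the ceiling hardly depends on how the observations are allocated, although the coverage for a given pair of populations may depend on it strongly.

The proof also gives a version of Cover's theorem for fixed class sizes. Samples of sizes $m$ and $n$ from any two densities on $\mathbb{R}^p$ can be separated by a hyperplane with probability at least $1-b(p,m+n)$.

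\subsection{Exact values and optimality of the bounds}

The ceiling can be computed at both ends of the range of dimensions.

\vspace{0.1in}

\noindent {\bf Theorem 3.} \emph{Let $m,n\geq2$ and $\kappa=(n-1)/(m-1)$. Then
\begin{equation}
B_1(m,n)=1-n\int_0^1\frac{\{v(1-v)\}^{n-1}}{\{v^\kappa+(1-v)^\kappa\}^{m-1}}\,dv. \label{exact1}
\end{equation}
This value is attained for the means of two logistic populations with scale parameters $m-1$ and $n-1$, respectively. For equal sample sizes,
\begin{equation}
1-B_1(n,n)=B_{2n-2}(n,n)=2\binom{2n}{n}^{-1}. \label{exact2}
\end{equation}}

For example, $B_1(3,2)=2-3\pi/8\approx0.822$, whereas identical populations give $0.8$. The fact that identical populations need not be extremal is related to the bias of two-sided rank tests (Sugiura, 1965). The case $m=n=2$ of (\ref{exact1}) is an inequality of Lehmann (1951). The values in (\ref{exact2}) show that neither bound in (\ref{main}) can be improved by shifting its arguments.

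\vspace{0.1in}

\noindent {\bf Corollary 1.} \emph{Among all bounds on $B_p(m,n)$ of the form $b(p+i,N+j)$, with fixed integers $i$ and $j$, that hold for all $p$, $m$ and $n$ with $N+j\geq1$, the smallest upper bound is $b(p,N)$ and the largest lower bound is $b(p+1,N)$.}

\vspace{0.1in}

We have not determined $B_p(m,n)$ exactly in general, and we do not claim that (\ref{over}) is sharp when $q>p$.

\section{Applications and numerical values}

Table 1 converts (\ref{main}) into sample sizes. If $N<N_-$, no calibration of the OEL reaches the stated level, for any allocation and any populations satisfying Conditions 1 and 2. A method that leaves $\Pi_n$, such as the extended empirical likelihood, is then necessary. If $N\geq N_+$, the ceiling exceeds the level for every allocation.

\begin{table}[ht]
\centering
\caption{The smallest total sample sizes $N_-$ and $N_+$ at which $b(p,N)$ and $b(p+1,N)$, respectively, exceed the confidence level.}
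\begin{tabular}{rcccccc}
 & \multicolumn{2}{c}{90\% level} & \multicolumn{2}{c}{95\% level} & \multicolumn{2}{c}{99\% level}\\
$p$ & $N_-$ & $N_+$ & $N_-$ & $N_+$ & $N_-$ & $N_+$\\ \hline
1 & 5 & 8 & 6 & 9 & 8 & 12\\
2 & 8 & 10 & 9 & 12 & 12 & 15\\
3 & 10 & 13 & 12 & 14 & 15 & 18\\
5 & 15 & 18 & 17 & 19 & 20 & 23\\
10 & 27 & 29 & 29 & 31 & 34 & 36\\ \hline
\end{tabular}
\end{table}

\subsection{Application 1: The difference of two Gini indices}

The estimating function of Peng (2011) is applied to pairs $(x,x')$ of independent incomes. It can be written as
\[
\frac{x+x'}{2}\left\{\frac{|x-x'|}{x+x'}-\theta\right\}.
\]
Conditions 1 and 2 hold when the incomes have densities on $(0,\infty)$. Hence (\ref{exact1}) bounds the coverage, with $m$ and $n$ the numbers of pairs. With six incomes from each country the ceiling is $0.900$, and with eight it is $0.971$. With twenty or more, as in the simulations of Tsao and Wu (2014), it exceeds $0.9999$. The undercoverage reported there is therefore not forced by the ceiling.

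\subsection{Application 2: The difference of two regression lines}

For simple linear regression, an observation is a point $(x,y)$ and the estimating function is $(1,x)^T\{y-(1,x)\theta\}$, so $p=q=2$. With one sample, the ceiling $b(2,N)$ applies as it does to any estimating function. With two samples, the constraints (\ref{constraints}) may be met at a value of $\theta$ far from $\theta_{x0}$, and the outcome is different.

\vspace{0.1in}

\noindent {\bf Theorem 4.} \emph{Suppose that $(x,y)$ has a joint density in each of two simple linear regression models. For every $\varepsilon\in(0,1)$ there is a constant $K$, depending on $\varepsilon$ and the models, such that for all $m$ and $n$,
\[
P(\pi_0\notin\Pi_n)\leq K\varepsilon^{\min(m,n)}.
\]}

Taking $\varepsilon<1/4$ shows that $P(\pi_0\in\Pi_n)>b(1,N)\geq b(2,N)$ for all large $m=n$. The one-sample ceiling is common to all estimating functions of a given dimension, but the two-sample ceiling depends on their form.

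\section{Appendix}

We prove the results in the order in which they were stated. The proof of Lemma 1 requires a further lemma.

Let $\Omega$ be a finite set with colour classes $\Omega_1,\dots,\Omega_k$. Let $\mathbf f=(f_1,\dots,f_k)$ satisfy $f_c\geq1$ and $|\Omega_c|\geq 2f_c+1$, and put $f=\sum_c f_c$. Let $\mathbb F$ be the field of rational functions over $\mathbb F_2$ in a family of indeterminates that includes $\tau_x$, $x\in\Omega$. An $\mathbb F$-valued function $\phi$ on the subsets of $\Omega$ of type $\mathbf f$ is {\em balanced} if
\begin{equation}
\sum_{x\in\Omega_c\setminus\sigma'}\tau_x^{\,j}\,\phi(\sigma'\cup\{x\})=0\qquad(0\leq j\leq f_c) \label{balanced}
\end{equation}
for every colour $c$ and every $\sigma'\subset\Omega$ whose type is $\mathbf f$ with $f_c$ reduced by one.

\vspace{0.1in}

\noindent {\bf Lemma 2.} \emph{Let $\phi\neq0$ be balanced, and let $\mathcal L$ be a linear subspace of $\mathbb{R}^\Omega$ with $\dim\mathcal L>|\Omega|-2f$. Then there are a nonzero $h\in\mathcal L$ and sets $\sigma,\rho$ with $\phi(\sigma)\phi(\rho)\neq0$ such that $h\leq0$ outside $\sigma$ and $h\geq0$ outside $\rho$.}

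\vspace{0.1in}

\noindent {\bf Proof of Lemma 2}\\[0.1in]
Let $\Delta(\sigma)$ be the product of $\tau_x+\tau_y$ over the unordered pairs of distinct elements of $\sigma$ of the same colour. It is a product of $k$ Vandermonde determinants. Let $\Res(\sigma,\rho)$ be the product of $\tau_x+\tau_y$ over $x\in\sigma$ and $y\in\rho$ of the same colour. The proof has four steps.

\vspace{0.1in}

\noindent Step 1: A spanning set. For $T\subset\Omega$ of type $(2f_1+1,\dots,2f_k+1)$, put $\phi_T(\sigma)=\Delta(T\setminus\sigma)$ if $\sigma\subset T$, and $\phi_T(\sigma)=0$ otherwise. This function is balanced. Indeed, for $\sigma'\subset T$ the sum in (\ref{balanced}) is a multiple of the determinant with rows $\tau^0,\dots,\tau^{f_c},\tau^j$ and columns indexed by $(T\cap\Omega_c)\setminus\sigma'$, which has a repeated row.

We claim that the $\phi_T$ span all balanced functions. Identify functions on sets of type $\mathbf f$ with elements of $\bigotimes_c\bigwedge^{f_c}\mathbb F^{\Omega_c}$; there are no signs in characteristic two. Equation (\ref{balanced}) says that $\phi$ is annihilated by contraction of the $c$th factor with the functionals $u\mapsto\sum_x\tau_x^ju_x$, $0\leq j\leq f_c$. If $W_c$ is the common kernel of these functionals, the balanced functions are therefore $\bigotimes_c\bigwedge^{f_c}W_c$.

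Fix $f_c+1$ elements of $\Omega_c$. Their Vandermonde matrix is invertible, so $W_c$ has a basis in which each vector is supported on these elements and one more. Each member of the resulting basis of $\bigotimes_c\bigwedge^{f_c}W_c$ is thus supported on the subsets of some $T$. When $\Omega$ is replaced by $T$, we have $\dim W_c=f_c$, so the balanced functions supported on subsets of $T$ form a one-dimensional space. It is spanned by $\phi_T$, and the claim follows.

\vspace{0.1in}

\noindent Step 2: A cycle in projective space. Let $\mathbb S$ be the unit sphere of the $\ell_1$ norm on $\mathbb{R}^\Omega$, and let $\mathbb P=\mathbb S/\{\pm1\}$. For disjoint $\sigma,\rho$, let $[\sigma,\rho]$ be the simplex of those $h\in\mathbb S$ with $h\leq0$ outside $\sigma$ and $h\geq0$ outside $\rho$. These simplices triangulate $\mathbb S$, and the antipodal pairs $[\sigma,\rho]$, $[\rho,\sigma]$ are the cells of $\mathbb P$. All chains have coefficients in $\mathbb F$. For balanced $\phi$ and $\psi$, define the $(2f-1)$-chain
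\[
\tilde Z(\phi,\psi)=\sum_{(\sigma,\rho)}\phi(\sigma)\psi(\rho)\Res(\sigma,\rho)\,[\sigma,\rho],
\]
where the sum is over ordered pairs of disjoint sets of type $\mathbf f$. If $\sigma'$ lacks one element of colour $c$, the coefficient of $[\sigma',\rho]$ in its boundary is
\[
\psi(\rho)\Res(\sigma',\rho)\sum_{x\in\Omega_c\setminus\sigma'}\phi(\sigma'\cup\{x\})\prod_{y\in\rho\cap\Omega_c}(\tau_x+\tau_y).
\]
Here we have included the terms with $x\in\rho$, which are zero. The product is a polynomial of degree $f_c$ evaluated at $\tau_x$, so the sum vanishes by (\ref{balanced}). The same argument applies to $\psi$. Hence $\tilde Z(\phi,\psi)$ is a cycle. It is a boundary in $\mathbb S$, because $0<2f-1<|\Omega|-1$.

Let $Z(\phi)$ be the chain in $\mathbb P$ with coefficient $\phi(\sigma)\phi(\rho)\Res(\sigma,\rho)$ on the cell of each unordered pair $\{\sigma,\rho\}$. Sending a cell to the sum of its two lifts is an injective chain map, and it takes $Z(\phi)$ to $\tilde Z(\phi,\phi)$. So $Z(\phi)$ is a cycle. The group $H_{2f-1}(\mathbb P;\mathbb F)\cong\mathbb F$ is generated by the class $\gamma$ of a projective subspace, and we write the class of $Z(\phi)$ as $Q(\phi)\gamma$. The chain $Z(\phi+\psi)-Z(\phi)-Z(\psi)$ is the image of $\tilde Z(\phi,\psi)$ in $\mathbb P$, and so is a boundary. Therefore
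\begin{equation}
Q(\phi+\psi)=Q(\phi)+Q(\psi),\qquad Q(a\phi)=a^2Q(\phi)\quad(a\in\mathbb F). \label{additive}
\end{equation}

\noindent Step 3: The class of the cycle. We show that
\begin{equation}
Q(\phi)=\sum_\sigma\phi(\sigma)^2\Delta(\sigma)^2\prod_{x\in\sigma}\tau_x. \label{Q}
\end{equation}
The right-hand side also satisfies (\ref{additive}), so by Step 1 it suffices to take $\phi=\phi_T$. In each colour, apply the Laplace expansion to the Vandermonde determinant of $T\cap\Omega_c$ along the $f_c$ rows with odd exponents. Since $\tau_x^2+\tau_y^2=(\tau_x+\tau_y)^2$, this gives
\[
\Delta(T)=\sum_{\sigma\subset T}\Delta(T\setminus\sigma)^2\Delta(\sigma)^2\prod_{x\in\sigma}\tau_x,
\]
where $\sigma$ has type $\mathbf f$. So the right-hand side of (\ref{Q}) is $\Delta(T)$.

If $\sigma,\rho\subset T$ are disjoint and of type $\mathbf f$, they omit exactly one element of each colour. Hence $\phi_T(\sigma)\phi_T(\rho)\Res(\sigma,\rho)=\Delta(T)$. The union $\Sigma$ of the simplices $[\sigma,\rho]$ of this kind consists of the $h\in\mathbb S$ that vanish outside $T$ and have median zero on each $T\cap\Omega_c$. (For one colour this is the sphere of Flores; see Matou\v{s}ek, 2003.) Let $\Sigma_0$ be defined in the same way with means in place of medians. It is the unit sphere of a linear subspace of dimension $2f$.

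Subtracting the median on each $T\cap\Omega_c$ and normalizing is an odd homeomorphism from $\Sigma_0$ onto $\Sigma$; its inverse subtracts the means and normalizes. Subtracting $s$ times the medians, for $0\leq s\leq1$, never produces the zero vector. It therefore gives an odd homotopy in $\mathbb S$ from the inclusion of $\Sigma_0$ to this homeomorphism. So $\Sigma/\{\pm1\}$ is a closed manifold whose fundamental class, the sum of its top cells, represents $\gamma$. Thus $Q(\phi_T)=\Delta(T)$, which proves (\ref{Q}).

\vspace{0.1in}

\noindent Step 4: Conclusion. Distinct squarefree monomials are linearly independent over the subfield of squares in $\mathbb F$, as one sees by clearing denominators and comparing the parities of exponents. So (\ref{Q}) gives $Q(\phi)\neq0$. The complement in $\mathbb P$ of the projective subspace of $\mathcal L$ deformation retracts onto that of $\mathcal L^\perp$, whose dimension is at most $2f-2$. Every $(2f-1)$-cycle in this complement is therefore a boundary. Hence $\mathcal L$ meets a simplex $[\sigma,\rho]$ whose coefficient in $Z(\phi)$ is nonzero.
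$\Box$ \vspace{0.1in}

\noindent {\bf Proof of Lemma 1}\\[0.1in]
Let $\mathbb F$ have one indeterminate $\tau_x$ for each $x$ that is an element of $A$ or a positive integer. Let $V=V_1\oplus\dots\oplus V_k$ with $V_c=\mathbb F^M$. For $x$ of colour $c$, put
\[
e_x=(1,\tau_x,\dots,\tau_x^{M-1})\in V_c.
\]
The exterior algebra $\bigwedge V$ is commutative, and $e_x^2=0$. Write $e_\sigma=\prod_{x\in\sigma}e_x$. Any $M$ of the vectors of colour $c$ form a basis of $V_c$. Hence $\{e_\sigma:\sigma\subset A\}$ and $\{e_S:S\subset[kM]\}$ are two bases of $\bigwedge V$, and both respect the grading by type.

Call $S\subset[kM]$ of type $(n_1,\dots,n_k)$ {\em low} if $s_d+s_{d+1}\leq k(M-d)$. Suppose that the lemma is false. Then the numbers of surrounding sets and of low sets of this type add up to more than $\prod_c\binom{M}{n_c}$, the dimension of the corresponding part of $\bigwedge V$. So some $\zeta_0\neq0$ is both a combination of the $e_\sigma$ with $\sigma$ surrounding and a combination of the $e_S$ with $S$ low. We derive a contradiction in three steps.

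\vspace{0.1in}

\noindent Step 1: The leading term. Let $S$ be the lexicographically last low set that occurs in $\zeta_0$. This means that, for every other $S'$ that occurs, the least element of the symmetric difference $S\triangle S'$ lies in $S'$. Put $t=s_{d+1}$ and $t'=s_d$ for this $S$, and let
\[
\zeta=e_{[t]\setminus S}\,\zeta_0.
\]
The term of $S$ survives the multiplication. If the term of $S'\neq S$ survives, then $S'\cap[t]\subset S$, so the least element $y$ of $S\triangle S'$ exceeds $t$. It follows that $S'\cap[t]=S\cap[t]$. Moreover, either $y<t'$ or $t'\in S'$, so $S'$ meets $[t']\setminus[t]$. Hence $\zeta\neq0$, and:
\begin{itemize}
\item[(a)] $\zeta$ is a combination of products $e_{[t]}e_D$, where each $D$ is disjoint from $[t]$ and meets $[t']\setminus[t]$. All these $D$ have the same type $(a_1,\dots,a_k)$, and $\sum_c a_c=d$.
\item[(b)] $\zeta$ is a combination of the $e_\sigma$ with $\sigma\subset A$ surrounding.
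\end{itemize}
Statement (b) holds because supersets of surrounding sets are surrounding, so that these $e_\sigma$ span an ideal.

\vspace{0.1in}

\noindent Step 2: A balanced function. Let $(t_c)$ and $(t'_c)$ be the types of $[t]$ and $[t']$, and put $f_c=M-t_c-a_c$. We have $t_c+t'_c<(t+t')/k+2$. Since $S$ is low, this gives $t_c+t'_c\leq M-d+1$. Using $a_c\leq d$ and $t_c\leq t_c'$, we obtain
\[
t'_c\leq f_c+1,\qquad f_c\geq (M-d-1)/2\geq1.
\]
Let $I_c$ consist of the first $f_c+1$ positive integers of colour $c$, so that $\bigcup_cI_c\supset[t']$. Put $\Xi=(\bigcup_cI_c)\setminus[t]$ and $\Omega=A\cup\Xi$. Then $\Xi\supset[t']\setminus[t]\neq\varnothing$, and
\begin{equation}
|\Omega_c|=2f_c+a_c+1,\qquad |\Omega|-2f=d+k=r+1. \label{count}
\end{equation}
For $x\in A_c\cup I_c$, let $\omega_x$ be the reciprocal of the product of $\tau_x+\tau_y$ over the other $y\in A_c\cup I_c$. This set has $M+f_c+1$ elements. Comparing leading coefficients in the Lagrange interpolation formula gives $\sum_x\omega_x\tau_x^i=0$ for $0\leq i\leq M+f_c-1$. Hence
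\begin{equation}
\sum_{x\in A_c\cup I_c}\omega_x\tau_x^{\,j}e_x=0\qquad(0\leq j\leq f_c). \label{lagrange}
\end{equation}
For $\sigma\subset\Omega$ of type $\mathbf f$, the product $\zeta e_\sigma$ lies in $\bigwedge^{kM}V$, which we identify with $\mathbb F$. Define
\[
\phi(\sigma)=\zeta e_\sigma\prod_{x\in\sigma}\omega_x.
\]
Multiply (\ref{lagrange}) by $\zeta e_{\sigma'}\prod_{x\in\sigma'}\omega_x$. The terms with $x\in\sigma'$ vanish, and by (a) so do those with $x\in[t]$. What remains is (\ref{balanced}), so $\phi$ is balanced. It is nonzero, since $\phi(A\setminus\sigma_0)\neq0$ whenever $e_{\sigma_0}$ occurs in the expansion (b).

If $\phi(\sigma)\neq0$, then $\sigma$ does not contain $\Xi$, by (a). Also, $\sigma$ is disjoint from some surrounding set, by (b).

\vspace{0.1in}

\noindent Step 3: The contradiction. Let $\mathcal L\subset\mathbb{R}^\Omega$ consist of the functions
\[
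h(x)=\lambda^Tz_x+\alpha\quad(x\in A),\qquad h(x)=\beta\quad(x\in\Xi),
\]
where $\lambda\in\mathbb{R}^r$ and $\alpha,\beta\in\mathbb{R}$. A surrounding set exists, so the $z_x$ affinely span $\mathbb{R}^r$ and $\dim\mathcal L=r+2$. By (\ref{count}), Lemma 2 applies. Let $h\neq0$, $\sigma$ and $\rho$ be as in that lemma.

The complement of $\sigma$ meets $\Xi$ and contains a surrounding set. Therefore $\beta\leq0$, and $\lambda^Tz+\alpha\leq0$ for all $z$ near the origin. The complement of $\rho$ gives the reverse inequalities. Hence $\beta=0$, $\alpha=0$ and $\lambda=0$, which contradicts $h\neq0$.
$\Box$ \vspace{0.1in}

\noindent {\bf Proof of Theorem 1}\\[0.1in]
Let $d=r-k+1$. If $d\leq0$, the right-hand side of (\ref{union}) is one. If $N\leq d$, then $N\leq r$ and the left-hand side is zero. Otherwise apply Lemma 1 with independent $z_x$, where $z_x$ has the $c$th distribution for $x\in A_c$. Take expectations and divide by $\prod_c\binom M{n_c}$. This shows that the left-hand side of (\ref{union}) is at most $P\{s_d+s_{d+1}>k(M-d)\}$ for a uniformly random $S\subset[kM]$ of type $(n_1,\dots,n_k)$.

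As $M\to\infty$, the numbers $s_i/(kM)-1/2$ converge jointly in distribution to the order statistics $U_1>\dots>U_N$ of $N$ independent uniform variables on $(-1/2,1/2)$. The bound thus tends to $P(U_d+U_{d+1}>0)$.

Let $U_*$ be the variable of least absolute value, and let $J$ be the number of positive variables among the other $N-1$. Then $J\sim\Bin(N-1,1/2)$ and $U_*=U_{J+1}$. If $J\geq d$, then $U_d>|U_*|$ and $U_{d+1}\geq U_*$. If $J<d$, then $U_d\leq U_*$ and $U_{d+1}<-|U_*|$. Hence $P(U_d+U_{d+1}>0)=P(J\geq d)=b(d,N)$, which proves (\ref{union}).

For (\ref{sum}) we use the Cayley embedding. Choose $\delta_1,\dots,\delta_k$ that span $\mathbb{R}^{k-1}$ and sum to zero. Lift each point $z$ of the $c$th sample to $(z,\delta_c)\in\mathbb{R}^{r+k-1}$. Suppose that $0\in\inte(C_1+\dots+C_k)$, and that $\lambda^Tz+\mu^T\delta_c\geq0$ at every lifted point. Summing over $c$ shows that $\lambda^Tz\geq0$ on $C_1+\dots+C_k$, so $\lambda=0$. Then $\mu^T\delta_c\geq0$ for all $c$, so $\mu=0$. The origin is therefore interior to the convex hull of the lifted points. Applying (\ref{union}) in dimension $r+k-1$ gives (\ref{sum}).
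$\Box$ \vspace{0.1in}

\noindent {\bf Proof of Theorem 2}\\[0.1in]
Step 1: The upper bounds. After an invertible linear transformation of $\mathbb{R}^q$, we may assume that $\Gamma\theta=(\theta,0)$. Write $R=(R',R'')$ accordingly. The positive factors $w$ can be absorbed into the weights. So $\pi_0\in\Pi_n$ if and only if there are positive probability vectors with
\[
\sum_iu_iR'(X_i)=\sum_jv_jR'(Y_j)-\pi_0,\qquad \sum_iu_iR''(X_i)=\sum_jv_jR''(Y_j)=0.
\]
This implies $0\in C_1+C_2$, where $C_1$ and $C_2$ are the convex hulls in $\mathbb{R}^{2q-p}$ of the points $(R'(X_i),R''(X_i),0)$ and $(\pi_0-R'(Y_j),0,R''(Y_j))$, respectively.

Adding $(s_1,s_2)$ to every $R(X_i)$ and $(0,s_3)$ to every $R(Y_j)$ translates $C_1+C_2$ by $(s_1,s_2,s_3)$. The boundary of a convex set is Lebesgue null. By Fubini's theorem and Condition 2, the origin lies on the boundary of $C_1+C_2$ with probability zero. Now (\ref{sum}) gives (\ref{over}), and $q=p$ gives the upper bound in (\ref{main}).

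\vspace{0.1in}

\noindent Step 2: The lower bound. Take $g(x,\theta)=x-\theta$ and $K>1$. Generate each observation as $\epsilon K^{T}\xi$, where $\xi$ is uniform on the unit ball of $\mathbb{R}^p$ and $T\in(0,1)$ is independent of $\xi$. In the first sample, $\epsilon=1$ and $-\log(1-T)$ is exponential with rate $1/m$. In the second, $\epsilon=-1$ and the rate is $1/n$. Both populations are bounded and symmetric and have densities, and $\pi_0=0$.

Number the pooled observations so that $T_1<\dots<T_N$. Let $\ell$ be the length of the initial run of equal signs $\epsilon_i$, so $1\leq\ell\leq N-1$. Suppose that
\begin{equation}
0\in\inte\conv\{\xi_{\ell+1},\dots,\xi_N\}. \label{event}
\end{equation}
Then $\sum_i\alpha_i\xi_i=0$ has a solution $\alpha'$ with all entries positive. It also has a solution $\alpha''$ that is zero for $i\leq\ell$ and positive for $i>\ell$. For all large $K$, the sum $\sum_i\epsilon_iK^{-T_i}\alpha_i$ has the sign $\epsilon_1$ at $\alpha'$ and the sign $\epsilon_{\ell+1}=-\epsilon_1$ at $\alpha''$. It therefore vanishes at a solution $\alpha$ with all entries positive. The weights $K^{-T_i}\alpha_i$ have the same total in the two samples and give the same weighted mean. Thus $\pi_0\in\Pi_n$ for all large $K$.

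Given the $T_i$, the event (\ref{event}) has probability $b(p,N-\ell)$ by Wendel's theorem. Fatou's lemma yields $B_p(m,n)\geq E\{b(p,N-\ell)\}$. By the lack of memory of the exponential distribution,
\[
P(\ell\geq j)=\prod_{i=0}^{j-1}\frac{(m-i)_+}{(m-i)_++m}+\prod_{i=0}^{j-1}\frac{(n-i)_+}{(n-i)_++n}\leq 2^{1-j}.
\]
So $\ell$ is stochastically no larger than the time of the first head in fair coin tossing. Since $b(p,\cdot)$ is nondecreasing,
\[
E\{b(p,N-\ell)\}\geq\sum_{j=1}^{N-1}2^{-j}\,b(p,N-j)=b(p+1,N).
\]
The last equality follows by conditioning on the first head in $N-1$ tosses.
$\Box$ \vspace{0.1in}

\noindent {\bf Proof of Theorem 3}\\[0.1in]
We may take $\Gamma$ to be the identity. For $p=1$, let $F$ and $G$ be the continuous distribution functions of $R(X)$ and $R(Y)-\pi_0$. Up to a null event, $\pi_0\notin\Pi_n$ means that one of the two transformed samples lies entirely below the other. Hence
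\[
P(\pi_0\notin\Pi_n)=n\int\left\{F^m(1-G)^{n-1}+(1-F)^mG^{n-1}\right\}dG.
\]
For fixed $G=v\in(0,1)$, the integrand is convex in $F$ and is least at $F=v^\kappa/\{v^\kappa+(1-v)^\kappa\}$. Its minimum is the integrand in (\ref{exact1}). The minimum is attained everywhere if $\log\{F/(1-F)\}=\kappa\log\{G/(1-G)\}$, which holds for the centred logistic distributions with scales $m-1$ and $n-1$. This proves (\ref{exact1}). For $m=n$ the integral is a beta integral, and it gives the value of $B_1(n,n)$ in (\ref{exact2}).

Now let $m=n$ and $p=N-2$. By the proofs of Theorems 1 and 2, $\pi_0\in\Pi_n$ almost surely implies that the origin is interior to the convex hull of the points $(R(X_i),1)$ and $(\pi_0-R(Y_j),-1)$ in $\mathbb{R}^{N-1}$. Draw $N$ points from the equal mixture of these two distributions. Applying (\ref{union}) with $k=1$ gives
\[
\binom{2n}{n}2^{-N}P(\pi_0\in\Pi_n)\leq b(N-1,N)=2^{1-N},
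\]
so $B_{2n-2}(n,n)\leq 2/\binom{2n}n$.

For the reverse inequality, compare the means of two populations that are both distributed as $(U,U^2,\dots,U^p)+\varepsilon\xi$. Here $U$ is uniform on $(0,1)$, and $\xi$ is independent of $U$ and uniform on the unit ball. At $\varepsilon=0$, the $p+2$ observations have a unique affine dependence up to scale. By Cramer's rule, its coefficients are nonzero and alternate in sign in the order of the $U$ values, and the signs persist for small $\varepsilon$. With probability $2/\binom{2n}n$ the two samples alternate in this order, and then $\pi_0=0\in\Pi_n$ for all small $\varepsilon$. Fatou's lemma completes the proof.
$\Box$ \vspace{0.1in}

\noindent {\bf Proof of Corollary 1}\\[0.1in]
Let $m=n\to\infty$. By (\ref{exact2}), both $1-B_1(n,n)$ and $B_{N-2}(n,n)$ are of exact order $N^{1/2}2^{-N}$. By (\ref{b}), the quantities $1-b(1+i,N+j)$ and $b(N-2+i,N+j)$ are of exact orders $N^i2^{-N}$ and $N^{j-i+1}2^{-N}$, except that each is zero if its exponent of $N$ is negative. A valid upper bound therefore needs $i\leq0$ and $j-i\geq0$. A valid lower bound needs $i\geq1$ and $j-i\leq-1$.

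Now $b(p+i,N+j)$ is the probability that a fair coin gives $p+i$ heads before it gives $N-p+j-i$ tails. As a function of $i$ and $j-i$, it is nonincreasing in the first and nondecreasing in the second. The best choices are thus $(i,j)=(0,0)$ and $(i,j)=(1,0)$, and both are valid by Theorem 2.
$\Box$ \vspace{0.1in}

\noindent {\bf Proof of Theorem 4}\\[0.1in]
Subtracting $(1,x)\pi_0$ from the responses of the second sample, we may assume that $\pi_0=0$. Say that a nonvertical line {\em splits} a set $S\subset\mathbb{R}^2$ if $S$ has three points, with abscissae $x_1<x_2<x_3$, whose residuals $r_1,r_2,r_3$ from the line have signs $+,-,+$. The vectors $r_i(1,x_i)^T$ then span $\mathbb{R}^2$ and have a positive linear dependence. So if a line splits a sample, the origin is interior to the convex hull of the values of the estimating function at that line. If one line splits both samples, then $\pi_0\in\Pi_n$.

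Any two measurable sets $S_1,S_2$ of positive area are split by a common line. To see this, choose a Lebesgue density point of each, with different abscissae, and take the line through them. Around either point, place three discs over disjoint intervals of the $x$-axis that lie, from left to right, above, below and above the line. Shrink this configuration towards the point. By the density property, all three discs eventually meet the set.

Give the space of closed subsets of $\mathbb{R}^2$ the topology generated by the conditions ``$S$ meets a given open set'' and ``$S$ misses a given compact set''. This space is compact (Fell, 1962). Being split by a given line is an open condition. Hence the family $\mathcal B$ of pairs $(S_1,S_2)$ of closed sets that are not split by a common line is compact.

In each pair in $\mathcal B$, some $S_c$ has zero area. It therefore misses a compact set $D$ that has probability greater than $1-\varepsilon$ in the $c$th population. So $\mathcal B$ is covered by open sets of the form $\{(S_1,S_2):S_c\cap D=\varnothing\}$, and hence by a finite number $K$ of them. The pair of samples belongs to each such set with probability at most $\varepsilon^{\min(m,n)}$, and it belongs to $\mathcal B$ whenever $\pi_0\notin\Pi_n$.
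$\Box$

\vspace{0.3in}

\noindent {\bf References}

\begingroup\small\parindent=0pt\parskip=4pt

Adiprasito, K., Hakavuori, J. (2026). Of links and rings. arXiv:2612.37506.

Alon, N., Kalai, G. (1985). A simple proof of the upper bound theorem. {\em European J. Combin.} 6, 211--214.

Babson, E., Novik, I. (2006). Face numbers and nongeneric initial ideals. {\em Electron. J. Combin.} 11(2), R25.

Cand\`es, E. J., Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. {\em Ann. Statist.} 48, 27--42.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. {\em IEEE Trans. Electron. Comput.} 14, 326--334.

De Loera, J. A., Hogan, T. (2020). Stochastic Tverberg theorems with applications in multiclass logistic regression, separability, and centerpoints of data. {\em SIAM J. Math. Data Sci.} 2, 1151--1166.

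Fell, J. M. G. (1962). A Hausdorff topology for the closed subsets of a locally compact non-Hausdorff space. {\em Proc. Amer. Math. Soc.} 13, 472--476.

Jing, B.-Y. (1995). Two-sample empirical likelihood method. {\em Statist. Probab. Lett.} 24, 315--319.

Kalai, G. (2002). Algebraic shifting. {\em Adv. Stud. Pure Math.} 33, 121--163.

Kuchelmeister, F. (2024). On the probability of linear separability through intrinsic volumes. arXiv:2404.12889.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. {\em Ann. Math. Statist.} 22, 165--179.

Liu, Y., Zou, C., Zhang, R. (2008). Empirical likelihood for the two-sample mean problem. {\em Statist. Probab. Lett.} 78, 548--556.

Matou\v{s}ek, J. (2003). {\em Using the Borsuk--Ulam Theorem.} Springer.

Owen, A. B. (2001). {\em Empirical Likelihood.} Chapman and Hall/CRC.

Papadakis, S. A., Petrotou, V. (2020). The characteristic 2 anisotropicity of simplicial spheres. arXiv:2012.09815.

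Peng, L. (2011). Empirical likelihood methods for the Gini index. {\em Aust. N. Z. J. Stat.} 53, 131--139.

Sugiura, N. (1965). An example of the two-sided Wilcoxon test which is not unbiased. {\em Ann. Inst. Statist. Math.} 17, 261--263.

Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. {\em Ann. Statist.} 32, 1215--1221.

Tsao, M., Wu, F. (2014). Two-sample extended empirical likelihood for estimating equations. arXiv:1412.7206.

Wagner, U., Welzl, E. (2001). A continuous analogue of the upper bound theorem. {\em Discrete Comput. Geom.} 26, 205--219.

Wendel, J. G. (1962). A problem in geometric probability. {\em Math. Scand.} 11, 109--111.

Zhang, X., Shao, X. (2016). On the coverage bound problem of empirical likelihood methods for time series. {\em J. R. Stat. Soc. Ser. B} 78, 395--421.

\endgroup

\end{document}
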